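# ON THE WORK NEEDED TO SOLVE ATTUNED SYSTEMS OF LINEAR EQUATIONS IN PARALLEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hornick, Preparata, and Tiwari showed that Newton's method solves $Ax=b$ in few iterations when $b$ is *attuned* to $A$, even if $A$ is ill-conditioned or singular. Each iteration costs two matrix products. We show that the work of a constant number of products suffices in all. Fix a recursive matrix multiplication algorithm of exponent $\omega>2$. Given an $n\times n$ matrix $A$ with $g$-bit integer entries, an iteration count $l$, and a tolerance $\delta$, we compute deterministically a matrix $Y$ such that, for every $b$, the relative residual of $Yb$ exceeds that of the $l$th Newton iterate by at most $\delta$. This takes $O(n^\omega)$ fixed-point operations, independently of $l$ and $\delta$, on words of $O(g+l+\log(n/\delta))$ bits. The parallel time is $O(\log n\,(l+\log n+\log\log(1/\delta)))$. Their class of attuned systems is thus solved within their bounds on time and precision, with the work of one matrix multiplication up to a constant factor.

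**Key words:** attunement; Newton's method; parallel algorithms; pipelining; roundoff error; Schur complement

## 1. Introduction

A parallel algorithm for linear equations consumes three resources: time, work (the total number of operations), and precision. The classical methods each economize on two of them. Strassen's recursive elimination [St69] needs only the work $O(n^\omega)$ of a matrix product, and moderate precision [DDH07], but it finds its pivots one after another. Csanky's method [C76] and its randomized, work-efficient successor [KP91] take time $O(\log^2 n)$, but they rely on exact arithmetic, in which the numbers become far longer than the data. Villard [V26] recently reached work $O(n^\omega)$ for the characteristic polynomial and the adjoint without divisions, again in exact arithmetic and leaving parallel time aside.

Newton's method [Sc33, BC66] economizes on time and precision. For well-conditioned matrices it runs in time $O(\log^2 n)$ [B84, PR85]. Hornick, Preparata, and Tiwari [HPT87] proved that good conditioning can be replaced by *attunement*: it is enough that $b$ lie close to the span of the left singular vectors whose singular values are within a polynomial factor of the largest. Relative error $\varepsilon$ is then reached in $O(\log n+\log\log(1/\varepsilon))$ iterations, also in finite precision (their Theorems 2 and 4). The work, however, is proportional to the number $l$ of iterations.

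Scaling [PS91] and higher-order iterations (see [Sa26] for recent results) reduce this work by constant factors. The factor $l$ can be removed by giving up time. Following an approach similar to that of Pan and Preparata [PP95], Sanders, Speck, and Steffen [SSS13] stop Strassen's recursion early and invert the pivot blocks of a positive definite matrix by Newton's method. With $k$ blocks, these iterations cost $kl(n/k)^\omega$, so $k$ must be of order $l^{1/(\omega-1)}$. Since the blocks are treated in sequence, the time bound grows by the factor $k$. We know of no published algorithm that combines work $O(n^\omega)$ with the time and precision of Newton's method.

Informally, our remedy is to let all the pivot blocks iterate at once. The matrix is deformed from the identity to its final value, and every block of the recursion follows the inverse of its own changing input. Large blocks are updated rarely, and small blocks often. If the number of updates grows by a factor $2^{\omega/2}$ from one level to the next, both the work and the waiting times form convergent geometric series. This inverts a regularized matrix. To solve attuned systems to high accuracy we also need a long sum of powers of that inverse, which we obtain from a parallel, finite-precision version of Villard's algorithm.

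For a fixed multiplication algorithm of exponent $\omega>2$ and an $m\times n$ matrix, we prove the following.

(i) For any given $l$ and $\delta$, the residual of the $l$th Newton iterate is matched to within $\delta$, for all right-hand sides at once, with $O((m+n)n^{\omega-1})$ operations. The algorithm is deterministic and assumes nothing about rank or condition number. Its time and word length are given in Theorem 2.

(ii) The attuned systems of [HPT87] are solved with this work, within the time and precision bounds of that paper (Theorem 3).

The saving is the whole iteration count. It is a logarithmic factor in the usual regime, and a power of $n$ when the relevant singular values span a ratio $2^{n^{\Omega(1)}}$. For square matrices, no further saving beyond a constant factor is possible in (i) without a faster way to multiply matrices.

## 2. The Algorithm

Logarithms are binary, $\log\log x$ is read as $1$ for $x<4$, and $\|\cdot\|$ is the Euclidean or spectral norm. An *operation* is an addition, subtraction, multiplication, shift, rounding, or rounded division of fixed-point words. *Time* is the length of the longest chain of dependent operations. Our algorithm does not branch on the data, so Brent's principle [Br74] converts work $W$ and time $T$ into time $O(T)$ on $\lceil W/T\rceil$ processors.

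We fix $2<\omega\le3$ such that integer matrices of order $n$ with $h$-bit entries can be multiplied exactly with $O(n^\omega)$ operations, in time $O(\log n)$, on words of $O(h+\log n)$ bits. Every recursive bilinear algorithm with rational coefficients has this property for its own exponent. All implied constants may depend on this choice. A matrix expression of bounded size is evaluated exactly, and rounded only where stated.

Let $A\neq0$ be an $m\times n$ matrix with $g$-bit integer entries; fixed-point data take this form after a shift. By appending zero columns we make $n\ge2$ a power of two. Given an integer $l\ge0$ and $0<\delta\le1/4$, put

$$t=\begin{cases}l+\log n+1,&\text{if }\delta\ge2^{-2^n},\\ l+\log n+\lceil\log(2/\delta)\rceil,&\text{otherwise.}\end{cases}\tag{1}$$

Let $s$ be the least power of two with $(s-1)t\ge\log(2/\delta)$. A further power of two $s'=O(s)$, and the precision of each line, are chosen in Section 5.

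**ATTUNE** $(A,l,\delta)$
**begin**
&emsp; $\beta:=\operatorname{tr}(A^TA)$; &ensp; $\lambda:=2^{-2t}$; &ensp; $H:=A^TA/\beta+\lambda I$;
&emsp; $X:=\mathrm{INVERT}(H)$;
&emsp; $\tilde R:=\lambda\,(I+\mathrm{SUM}(I-XH,\,s'))\,X$;
&emsp; $Y:=\mathrm{SUM}(\tilde R,\,s)\,A^T/(\beta\lambda)$
**end.**

INVERT, described in Section 4, returns an inverse of moderate accuracy. $\mathrm{SUM}(E,s)$, described in Appendix A, approximates $E+E^2+\cdots+E^{s-1}$. The first call of SUM sharpens $\lambda X$ to an accurate value of $R=\lambda H^{-1}$. The second carries out $s-1$ steps of Riley's iterated regularization [R55]. The answer for a right-hand side $b$ is $x=Yb$.

## 3. Analysis of the Residual

We first compare the ideal output

$$Y^*=(R+R^2+\cdots+R^{s-1})A^T/(\beta\lambda)$$

with that of Newton's method. Let $u_1,\dots,u_m$ be the left singular vectors of $A$, with singular values $\sigma_1\ge\cdots\ge\sigma_m\ge0$, padded with zeros if necessary.

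Newton's iterates are $Y_0=\alpha A^T$ and $Y_{k+1}=2Y_k-Y_kAY_k$. We allow any $0<\alpha\le\sigma_1^{-2}$, which includes the choice $\|A^TA\|_\infty^{-1}$ of [HPT87]. Since $I-AY_l=(I-\alpha AA^T)^{2^l}$, the relative residual for $b\ne0$ is

$$e_l(b)=\frac{\|b-AY_lb\|}{\|b\|}=\frac1{\|b\|}\Big[\sum_iw_i^2(u_i^Tb)^2\Big]^{1/2},\qquad w_i=(1-\alpha\sigma_i^2)^{2^l}.\tag{2}$$

The attunement number of [HPT87] is the least $l$ with $e_l(b)\le\varepsilon$.

**Lemma 1:** For every $b\neq0$, $\|b-AY^*b\|\le(e_l(b)+\delta/2)\|b\|$.

**Proof:** Put $y_i=\sigma_i^2/\beta$ and $r_i=(1+y_i/\lambda)^{-1}$. As $y_i/\lambda=(1-r_i)/r_i$, summing the geometric series gives $(I-AY^*)u_i=r_i^{s-1}u_i$. By (2) and the triangle inequality, it suffices to show that $r_i^{s-1}\le\max\{w_i,\delta/2\}$.

If $y_i\ge2^{-t}$, then $r_i\le2^{-t}$, so $r_i^{s-1}\le\delta/2$.

If $y_i<2^{-t}$, put $z=2^{t-1}y_i\le1/2$. Since $\sigma_1^2\ge\beta/n$, we have $2^l\alpha\sigma_i^2\le2^lny_i\le z$. Bernoulli's inequality gives

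$$w_i\ge1-z\ge(1+2z)^{-1}\ge r_i\ge r_i^{s-1}.\qquad\square$$

## 4. Analysis of Pipelined Newton Iteration

For symmetric positive definite matrices, define Thompson's metric [T63] by

$$\operatorname{dist}(P,Q)=\min\{a\ge0:\ 2^{-a}P\preceq Q\preceq2^aP\},$$

where $P\preceq Q$ means that $Q-P$ is positive semidefinite.

**Lemma 2:** (a) Inversion preserves the distance. Passing to leading principal blocks, or to their Schur complements, does not increase it.

(b) If $a\ge1$ and $\operatorname{dist}(P,Q)\le2a-1$, then $2^{-a}(P+Q)$ is within distance $a$ of both $P$ and $Q$.

**Proof:** Inversion reverses the order $\preceq$. The other two maps preserve the order and commute with positive scaling. For the Schur complement $S$ of a matrix $H$, this follows from $v^TSv=\min_x\binom xv^TH\binom xv$. For (b),

$$2^{-a}P\preceq2^{-a}(P+Q)\preceq2^{-a}(1+2^{2a-1})P\preceq2^aP,$$

and likewise for $Q$. $\square$

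Let $\tau\ge2$ be a power of two, and suppose that the input $H$ of INVERT satisfies $\operatorname{dist}(I,H)\le\tau$. For a power of two $1\le\Delta\le\tau$, a *$\Delta$-chain* is a sequence of symmetric positive definite matrices

$$H_0=I,\ H_1,\ \dots,\ H_{\tau/\Delta}\qquad\text{with}\qquad\operatorname{dist}(H_{i-1},H_i)\le\Delta+2.$$

Every term is within distance $3\tau$ of $I$, so

$$\|H_i\|,\ \|H_i^{-1}\|\le K:=2^{3\tau}.\tag{3}$$

For $\Delta\ge2$, we *bisect* such a sequence by inserting $2^{-(\Delta/2+2)}(H_{i-1}+H_i)$ between each pair of neighbors. By Lemma 2(b), the result is a $(\Delta/2)$-chain, *even if the original distances are only bounded by $\Delta+3$*.

Put $\xi=K^{-20}$. Let $\operatorname{rd}$ denote entrywise rounding to $120\tau+\log n$ fractional bits. It preserves symmetry and changes a matrix by at most $\xi^2$ in norm. A *Newton step for $H$* replaces $W$ by $\operatorname{rd}(2W-WHW)$.

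A call at depth $j$ of the recursion receives a $\Delta_j$-chain of matrices of order $n/2^j$, where

$$\Delta_j=\max\{1,\ \tau\,2^{-\lceil j\omega/2\rceil}\}.$$

It returns approximate inverses $W_i$ of the terms with $i\ge1$. If $\Delta_j>1$, then $\Delta_j/\Delta_{j+1}$ is 2 or 4. Accordingly, DESCEND prefixes $I$ to its argument, bisects once or twice, calls CHAIN at depth $j+1$, and returns the outputs belonging to the original terms.

**CHAIN** $((H_i),j)$
**begin**
&emsp; **if** $2^j=n$ **then** $W_i:=\operatorname{rd}(1/H_i)$
&emsp; **else if** $\Delta_j=1$ **then begin**
&emsp;&emsp; $V_0:=I$;
&emsp;&emsp; $V_i:=$ result of 10 Newton steps for $H_i$, starting from $V_{i-1}/16$;
&emsp;&emsp; $W_i:=$ result of $\log\tau+7$ Newton steps for $H_i$, starting from $V_i$
&emsp; **end else begin**
&emsp;&emsp; split $H_i=\begin{pmatrix}P_i&C_i\\C_i^T&N_i\end{pmatrix}$ into equal blocks;
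&emsp;&emsp; $(X_i):=\mathrm{DESCEND}((P_i))$;
&emsp;&emsp; $\tilde S_i:=\operatorname{rd}(N_i-C_i^TX_iC_i)$;
&emsp;&emsp; $(Z_i):=\mathrm{DESCEND}((\tilde S_i))$;
&emsp;&emsp; $\tilde F_i:=\binom{-X_iC_i}{I}$;
&emsp;&emsp; $W_i:=$ result of one Newton step for $H_i$, starting from $\operatorname{diag}(X_i,0)+\tilde F_iZ_i\tilde F_i^T$
&emsp; **end**
**end.**

INVERT calls CHAIN on $(I,H)$ at depth 0. Each assignment is made for every $i\ge1$ *as soon as its operands exist*. In particular, the second recursive call need not wait for the first to finish.

The Newton correction after Strassen's formula is due to Bailey and Ferguson [BF88]. Following an inverse along a homotopy is also an established technique [P01], and the overlapping of recursive calls recalls Cole's merge sort [Co88]. The new element is the refinement of the chains from level to level.

**Lemma 3:** On a $\Delta_j$-chain, CHAIN returns symmetric matrices with $\|W_i-H_i^{-1}\|\le\xi$.

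**Proof** (by induction from the leaves):

*Basis:* The scalar case is immediate. Let $\Delta_j=1$, and measure the error of a symmetric $W$ by $\rho=\|I-H_i^{1/2}WH_i^{1/2}\|$. A Newton step replaces $\rho$ by at most $\rho^2+\zeta$, where $\zeta=K\xi^2=2^{-117\tau}$.

Suppose that $\operatorname{dist}(V_{i-1},H_{i-1}^{-1})\le1$, as is true for $i=1$. Then $\operatorname{dist}(V_{i-1},H_i^{-1})\le4$, so $V_{i-1}/16$ has $\rho\le1-2^{-8}$. Ten steps give $\rho\le e^{-4}+2^{10}\zeta\le1/4$. Hence $\operatorname{dist}(V_i,H_i^{-1})\le1$, and the supposition holds for all $i$.

In the further steps, the new value of $2\rho$ is at most the square of the old one as long as $\rho^2\ge\zeta$. After that, $\rho$ stays below $2\zeta$. Thus $\log\tau+7$ steps give $\|W_i-H_i^{-1}\|\le2K\zeta\le\xi$.

*Inductive Step:* By Lemma 2, the first recursive call receives a $\Delta_{j+1}$-chain. Dropping the index $i$, we therefore have $\|X-P^{-1}\|\le\xi$.

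The exact Schur complement $S=N-C^TP^{-1}C$ satisfies $\|S^{-1}\|\le K$ and $\|\tilde S-S\|\le2K^2\xi$, by (3). Thus $\tilde S$ is positive definite and $\operatorname{dist}(\tilde S,S)\le1/2$. By Lemma 2(a), consecutive $\tilde S_i$ are within distance $\Delta_j+3$. So the second call also receives a $\Delta_{j+1}$-chain, and

$$\|Z-S^{-1}\|\le\xi+\|\tilde S^{-1}\|\,\|\tilde S-S\|\,\|S^{-1}\|\le3K^4\xi.$$

Now $H^{-1}=\operatorname{diag}(P^{-1},0)+FS^{-1}F^T$, where $F=\binom{-P^{-1}C}{I}$. We have $\|\tilde F-F\|\le K\xi$ and $\|F\|,\|\tilde F\|\le2K^2$. The starting value $W$ of the last Newton step therefore satisfies

$$\|W-H^{-1}\|\le\xi+12K^8\xi+4K^4\xi\le K^9\xi.$$

Since $H^{-1}-(2W-WHW)=(H^{-1}-W)H(H^{-1}-W)$, the error after the step is at most $K^{19}\xi^2+\xi^2\le\xi$. $\square$

**Example:** Take $\omega=3$, $\tau=64$, and $n$ large. The chains at depths $0,\dots,4$ have $1,4,8,32,64$ terms after $I$. Summed over the $2^j$ calls at depth $j$, one product per term costs $1,1,\frac12,\frac12,\frac14$ times $n^3$. An internal call must wait for one further term before it can bisect, and these waits contribute in proportion to $2^j\Delta_j=64,32,32,16$. The next proof shows that both sequences always decay geometrically.

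**Theorem 1:** Let $n,\tau\ge2$ be powers of two. Let $H$ be symmetric of order $n$, with $2^{-\tau}I\preceq H\preceq2^\tau I$ and entries of $O(\tau+\log n)$ bits. INVERT computes $X$ with $\|X-H^{-1}\|\le2^{-60\tau}$ using $O(n^\omega)$ operations, independently of $\tau$, on words of $O(\tau+\log n)$ bits. The time is $O(\tau\log n)$. If $\tau\ge n^2$, it is also $O(n\log n)$.

**Proof:** The accuracy is given by Lemma 3. All matrices have norm $K^{O(1)}$, and the bisections along a path of the recursion add $O(\tau)$ fractional bits in total. This gives the word length. Let $J$ be the depth of the leaves, and put $\gamma=\omega/2-1>0$.

*Work.* There are $2^j$ calls at depth $j$, each with at most $2\cdot2^{j\omega/2}$ terms after $I$. A bounded number of matrix operations per term costs

$$O\big(2^j\,2^{j\omega/2}\,(n/2^j)^\omega\big)=O(2^{-\gamma j}n^\omega).$$

Nonscalar leaves cost an additional factor $O(\log\tau)$, which is $O(J)$ because $\Delta_J=1$. The total is $O(n^\omega)$.

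*Time.* A *round* is a period of time $O(\log n)$, long enough for ten Newton steps or any other of the bounded groups of matrix operations above. Say that depth $j$ has *lag* $\Lambda_j$ if the following holds for every $\theta\ge0$: when each input $H_i$ is available by round $\theta+i\Delta_j$, each output $W_i$ is available by round $\theta+i\Delta_j+\Lambda_j$. We call $\theta$ the offset.

At a nonscalar leaf, $V_i$ is available by round $\theta+i+1$, by induction on $i$. The computations of the different $W_i$ do not wait for one another. Hence we may take $\Lambda_J=O(\log\tau)$, which also covers scalar leaves.

At an internal call, $P_i$ and the terms inserted just before it are available by round $\theta+i\Delta_j+1$. Their indices $i'$ in the refined chain satisfy $i'\Delta_{j+1}>(i-1)\Delta_j$. So the first recursive call has offset $\theta+\Delta_j+1$. Allowing one round for $\tilde S_i$, the same argument gives the second call offset $\theta+2\Delta_j+3+\Lambda_{j+1}$. One more round produces $W_i$ from $Z_i$. Thus we may take

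$$\Lambda_j=2\Lambda_{j+1}+2\Delta_j+4.$$

For $j<J$ we have $2\le\Delta_j\le\tau2^{-j\omega/2}$. In particular, $2^J\le2\tau^{2/\omega}$. Therefore

$$\Lambda_0\le2^J\Lambda_J+4\sum_{j<J}2^j\Delta_j\le O(\tau^{2/\omega}\log\tau)+4\tau\sum_{j\ge0}2^{-\gamma j}=O(\tau),$$

and the output is ready by round $\tau+\Lambda_0=O(\tau)$.

Finally, if $\tau\ge n^2$, the leaves are scalar. Each of the $2n-1$ calls can then treat all its terms simultaneously, in $O(1)$ rounds apart from its recursive calls. $\square$

## 5. Analysis of Roundoff Error and Total Cost

Evaluating SUM by repeated squaring would cost $\Theta(\log s)$ matrix products. For $\delta=2^{-n}$ and $l=O(\log n)$, this would undo the whole saving. The following lemma avoids that loss.

**Lemma 4:** There is a constant $c$ with the following property. Let $n,s\ge2$ be powers of two, let $h\ge cs\log n$, and let $E$ be of order $n$ with $\|E\|\le1$. From the entries of $E$, each given to within $2^{-h}$, one can compute $E+\cdots+E^{s-1}$ with error at most $n^{cs}2^{-h}$ in norm. This takes $O(n^\omega+n^{\omega-1}\log s)$ operations on $O(h)$-bit words, and time $O(\log n\log s)$.

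**Proof:** See Appendix A.

The lemma loses $O(\log n)$ bits per term. We can afford this because each term of our two sums gains $t>\log n$ bits of accuracy.

**Theorem 2:** Let $A\ne0$ be an $m\times n$ matrix with $g$-bit integer entries, where $n\ge2$. Given an integer $l\ge0$ and $0<\delta\le1/4$, ATTUNE computes a matrix $Y$ such that

$$\|b-AYb\|\le(e_l(b)+\delta)\,\|b\|\qquad\text{for every }b\ne0.$$

It uses $O((m+n)n^{\omega-1})$ operations on words of $O(g+l+\log(mn/\delta))$ bits, and time

$$O\big(\log m+\log n\,(l+\log n+\log\log(1/\delta))\big).$$

**Proof:** We have $t\ge2$ and $\lambda I\preceq H\preceq2I$, so $\|R\|\le1$. The matrix passed to INVERT is a rounding $H'$ of $H$ to $4t+\log n$ fractional bits. Thus $\|H'-H\|\le\lambda^2$ and $(\lambda/2)I\preceq H'\preceq3I$. Apply Theorem 1 with the least power of two $\tau\ge2t+1$. Its output satisfies $\|X\|\le3/\lambda$, and the matrix $E=I-XH$ satisfies

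$$\|E\|\le\|I-XH'\|+\|X\|\,\|H'-H\|\le3\cdot2^{-60\tau}+3\lambda\le2^{-t}.$$

Put $h_2=\lceil cs\log n+\log(4/(\lambda\delta))\rceil$. Let $s'$ be the least power of two with $s't\ge h_2+1$, and put $h_1=\lceil cs'\log n\rceil+h_2+3$. Then $s'=O(s)$, and $h_1$ and $h_2$ are $O(st)=O(t+\log(1/\delta))$.

The entries of $E=I-\lambda X-XA^TA/\beta$ are found to within $2^{-h_1}$ by one rounded division each. By Lemma 4, the first call of SUM then has error at most $2^{-h_2-3}$. From the identity

$$\lambda(I+E+\cdots+E^{s'-1})X=(I-E^{s'})R$$

we obtain

$$\|\tilde R-R\|\le2^{-s't}+3\cdot2^{-h_2-3}<2^{-h_2}.$$

So $\tilde R$ is an admissible input for Lemma 4, applied to $R$ with precision $h_2$. The second call of SUM returns $R+\cdots+R^{s-1}$ to within $\lambda\delta/4$. Since $\|A\|^2\le\beta$, this error contributes at most $\delta/4$ to $\|A(Y-Y^*)\|$. The final division, carried to $O(g+\log(mn/\delta))$ fractional bits, contributes at most $\delta/4$ more. Lemma 1 now gives the residual bound.

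The two rectangular products cost $O((m+n)n^{\omega-1})$ operations and time $O(\log(mn))$, by cutting them into square blocks. For the rest, we follow the two cases of (1).

If $\delta\ge2^{-2^n}$, then $\log s$ and $\log s'$ are $O(\log\log(1/\delta))=O(n)$. Each call of SUM has work $O(n^\omega)$ and time $O(\log n\log\log(1/\delta))$. INVERT has work $O(n^\omega)$ and time $O((l+\log n)\log n)$.

If $\delta<2^{-2^n}$, then $s=2$, $s'=O(1)$, and $\tau\ge2^n\ge n^2$. The work is again $O(n^\omega)$, and the time is $O(n\log n)=O(\log n\log\log(1/\delta))$.

In both cases, words of $O(g+\log m+st)$ bits suffice. $\square$

We now specialize to attuned systems. Condition (4) below is condition (17) of [HPT87].

**Theorem 3:** Let $A$ be as in Theorem 2, and let $0<\varepsilon<1$, $q\ge1$, and $\hat\kappa\ge1$ be given. With $O((m+n)n^{\omega-1})$ operations one can compute a matrix $Y$ such that $\|b-AYb\|\le\varepsilon\|b\|$ whenever, for some index $\hat r$,

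$$\sigma_1\le\hat\kappa\,\sigma_{\hat r}\qquad\text{and}\qquad\sum_{i>\hat r}(u_i^Tb)^2\le(\varepsilon^2-\varepsilon^{2q})\|b\|^2.\tag{4}$$

The words have $O(g+\log(mn\hat\kappa)+q\log(1/\varepsilon))$ bits, and the time is

$$O\big(\log m+\log n\,(\log(n\hat\kappa q)+\log\log(1/\varepsilon))\big).$$

**Proof:** Apply Theorem 2 with $l=\lceil\log(\hat\kappa^2\ln(2/\varepsilon^q))\rceil$ and $\delta=\varepsilon^{2q}/4$. The algorithm does not depend on $\alpha$, so we may take $\alpha=\sigma_1^{-2}$ in (2). For $i\le\hat r$ we then have $w_i\le\exp(-2^l/\hat\kappa^2)\le\varepsilon^q/2$, and the other $w_i$ are at most 1. By (4),

$$e_l(b)\le\big(\varepsilon^2-\tfrac34\varepsilon^{2q}\big)^{1/2}\le\varepsilon-\tfrac38\varepsilon^{2q-1}\le\varepsilon-\delta.\qquad\square$$

When $\hat\kappa$ and $q$ are polynomial in $n$, this is the class of Theorems 2 and 4 of [HPT87]. The word length is of the same order as theirs, and the time is within that of their $O(\log n+\log\log(1/\varepsilon))$ iterations. Forming $Yb$ adds $O(mn)$ operations.

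Taking $\hat r=m=n$ and $q=1$ inverts any matrix of condition number at most $\hat\kappa$, in the sense that $\|I-AY\|\le\varepsilon$. The work is $O(n^\omega)$ whatever the values of $\hat\kappa$ and $\varepsilon$. In the regime of [PR85], where $\hat\kappa$ and $\log(1/\varepsilon)$ are polynomial in $n$, this gives time $O(\log^2n)$ on $O(n^\omega/\log^2n)$ processors.

Finally, computing such a $Y$ is as hard as multiplying matrices. For integer matrices $U$ and $V$ with $g$-bit entries, the inverse of

$$A=\begin{pmatrix}I&-U&0\\0&I&-V\\0&0&I\end{pmatrix}$$

has $UV$ as its upper right block, and $\|A\|$ and $\|A^{-1}\|$ are at most $2^{O(g+\log n)}$. With suitable $l$ and $\log(1/\delta)$ of order $g+\log n$, the guarantee of Theorem 2 forces $\|Y-A^{-1}\|<1/2$. Rounding $Y$ then yields $UV$. This argument concerns the matrix $Y$; we claim no lower bound for a single right-hand side.

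## Appendix A

**Proof of Lemma 4:** The required sum is the upper right block of $\begin{pmatrix}E&E\\0&I\end{pmatrix}^{s-1}$. From now on, $n$ denotes the order of this block matrix, whose norm is at most 2. Let $G$ be the block matrix multiplied by $\rho/2$, where $\rho=2^{-7}n^{-4}$. Then $\|G\|\le\rho$. It suffices to compute $G^{s-1}$ to within $n^{O(\log s)}2^{-h}$, since undoing the scaling multiplies the error by $n^{O(s)}$.

We construct a program for $\operatorname{tr}G^s$ and then differentiate it. The homotopy, the nested projections, and the extension of a sequence from one level to the next are Villard's [V26]. To obtain the time bound, we skip levels and replace his lifting by Newton iteration on displacement generators [P01]. A note in [V26] reports that such an iteration also occurs in an independent construction communicated by Giesbrecht.

A *step* of the program is either a product of matrices of polynomials in at most two variables, or an elementary linear operation: addition, sign change, selection or rearrangement of coefficients, formal differentiation, or trace. Fix $\eta>0$ with $2(1+\eta)^2<\omega$. Consider a product of order $O(p)$ with $N$ coefficients per entry. By Kronecker substitution and Toom–Cook multiplication [K81], it takes $O(p^\omega N^{1+\eta})$ operations and time $O(\log(2pN))$. It is exact with $O(\log(2pN))$ extra bits. All arrays below have size $n^{O(1)}$, so every step takes time $O(\log n)$.

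*1. The sequences.* Let $\Pi$ be the cyclic shift $e_i\mapsto e_{i+1\bmod n}$, and put $L=(I-zG)\Pi$. For a power of two $d\le n$, put $p=n/d$ and

$$C=[e_0,e_d,\dots,e_{n-d}],\qquad B=[e_{d-1},e_{2d-1},\dots,e_{n-1}]^T,\qquad M_k=BL^kC.$$

The data at *level $d$* are the $p\times p$ matrices $M_0,\dots,M_{2d-1}$. At level 1 they are $I$ and $L$. Each $M_k$ has degree at most $k$ in $z$, and its counterpart at any higher level is a submatrix of it.

At $z=0$, $M_{d-1}$ is the identity, $M_{2d-1}$ is a permutation matrix, and the other $M_k$ with $k<2d$ vanish. Hence the block Toeplitz matrix $T=(M_{d-1-i+j})_{0\le i,j<d}$ satisfies $T\equiv I\pmod z$.

Now $T$ is the product of the square matrix with block rows $BL^{d-1-i}$ and the square matrix $[C,LC,\dots,L^{d-1}C]$. The latter is therefore invertible over $\mathbb R[[z]]$, and there are unique power series matrices $D_j$ with $L^dC=\sum_{j<d}L^jCD_j$. Let $D$ and $\hat M$ be the block columns $(D_j)_{j<d}$ and $(M_{2d-1-i})_{i<d}$. Then

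$$TD=\hat M,\qquad M_{k+d}=\sum_{j<d}M_{k+j}D_j\quad(k\ge0),\qquad\det D_0=\pm\det(I-zG).\tag{5}$$

The last identity holds because $L$ is similar to the block companion matrix with last block column $D$. At $z=0$, $D_0$ is a permutation matrix and the other $D_j$ vanish.

*2. Solving for $D$.* Let $Z_0$ and $Z_1$ be the nilpotent and the cyclic down-shift by one block. The matrix $Z_0T-TZ_1$ vanishes outside its first block row and last block column. So it equals $FF'$, where $F$ is $n\times2p$ and $F'$ is $2p\times n$. The blocks of both factors are $0$, $I$, or signed sums of at most two $M_k$.

Put $U^*=T^{-1}F$ and $V^*=F'T^{-1}$. Then $T^{-1}Z_0-Z_1T^{-1}=U^*V^*$. Since $Z_0^d=0$, it follows that

$$T^{-1}=\Phi(U^*,V^*),\qquad\text{where}\quad\Phi(U,V)=-\sum_{j<d}Z_1^{-j-1}UVZ_0^j.$$

If $U$ and $V$ agree with $U^*$ and $V^*$ modulo $z^k$, then $\Phi=\Phi(U,V)$ agrees with $T^{-1}$ modulo $z^k$. The updates

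$$U+\Phi\,(F-TU),\qquad V+(F'-VT)\,\Phi$$

have errors $(I-\Phi T)(U^*-U)$ and $(V^*-V)(I-T\Phi)$. They are thus correct modulo $z^{2k}$, and we truncate them there. The iteration starts from $F$ and $F'$ modulo $z$.

Neither $T$ nor $\Phi$ is formed. Multiplying a block column by $T$ is a convolution of blocks. For a block column $W$, the matrices $VZ_0^jW=\sum_iV_{i+j}W_i$ are coefficients of one polynomial product, and $\Phi W$ follows from them by one cyclic convolution. Block rows are treated in the same way. Hence, for a power of two $d'\ge d$, we obtain $D$ modulo $z^{2d'}$ in $O(\log(2d'))$ steps, on matrices of order $O(p)$ with $O(d'^2)$ coefficients per entry.

*3. Passing from level $d$ to level $d'$.* Put $Q(x)=I-\sum_{j<d}D_jx^{d-j}$. By (5), $P(x)=(\sum_kM_kx^k)Q(x)$ has degree less than $d$ in $x$, so it is determined by known terms. Working modulo $z^{2d'}$, compute $Q^{-1}$ modulo $x^{2d'}$ by Newton iteration, truncating each iterate at the order to which it is correct. The product $PQ^{-1}$ gives $M_k$ for all $k<2d'$. These values are exact, since their degrees in $z$ are below $2d'$. Selecting submatrices gives level $d'$.

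We start at $d=1$ and stop at $d_*=\min\{n,s\}$, taking

$$d'=\min\{d_*,\ 2^{\lfloor(1+\eta)\log d\rfloor+1}\}.$$

A transition has $O(\log d')$ steps. These numbers grow geometrically, except possibly the last, so their sum is $O(\log d_*)$. Since $d'\le2d^{1+\eta}$, the work of a transition is

$$O\big(n^\omega\,d^{\,2(1+\eta)^2-\omega}\log(2d)\big).$$

The exponent of $d$ is negative, so the total work is $O(n^\omega)$.

*4. The trace.* At level $d_*$, compute $D_0$ modulo $z^{2d_*}$ as in part 2. If $s\le n$, use the following consequence of (5):

$$\operatorname{tr}\big(D_0^{-1}\,\partial D_0/\partial z\big)=-\sum_{k\ge1}\operatorname{tr}(G^k)z^{k-1}.$$

One more truncated Newton inversion then gives $\operatorname{tr}G^s$, within the bounds above.

If $s>n$, then $D_0$ is the scalar polynomial $\chi_0=\det(I-zG)$, and it is known in full. Graeffe's rule $\chi_{j+1}(z^2)=\chi_j(z)\chi_j(-z)$ gives $\chi_j=\det(I-zG^{2^j})$. The coefficient of $z$ in $\chi_{\log s}$ is $-\operatorname{tr}G^s$. This adds $O(n^{1+\eta}\log s)=O(n^{\omega-1}\log s)$ operations.

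*5. Differentiation.* We now have a program of $O(\log s)$ steps that computes $\operatorname{tr}G^s$ identically in $G$. The gradient of this function is $s(G^{s-1})^T$. We compute it by applying the chain rule to the steps in reverse order, as in [BS83].

Write $\bar W$ for the array of derivatives of the output with respect to the coefficients of $W$. A product $W=UV$ contributes $\bar W\,V^T(1/x,1/z)$ to $\bar U$, and $U^T(1/x,1/z)\,\bar W$ to $\bar V$, each restricted to the relevant coefficients. These are polynomial products of the same order of size. An elementary linear step is replaced by its transpose, at the same order of cost. So the number of steps and the work grow by only a constant factor.

*6. Magnitudes.* For a matrix power series, let $|\cdot|$ be the sum of the spectral norms of its coefficients. This norm is submultiplicative, and truncation does not increase it. For $k<2n$ we have $|L^k-\Pi^k|\le(1+\rho)^{2n}-1\le4n\rho$. Let a superscript $0$ denote the value at $z=0$. At every level,

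$$|T-I|\le8n^2\rho,\qquad|T^{-1}|\le2,\qquad|\hat M-\hat M^0|\le4n^2\rho.$$

Since $D-D^0=T^{-1}(\hat M-T\hat M^0)$ and $\|\hat M^0\|=1$, we get

$$|D-D^0|\le24n^2\rho,\qquad|D_0^{-1}|\le2,\qquad|Q-Q^0|\le24n^3\rho.$$

Modulo $x^{2d'}$, the inverse of $Q^0=I-D_0^0x^d$ has norm at most $2n$. As $48n^4\rho<1/2$, the inverse of $Q$ has norm at most $4n$ there. Also $|\chi_j|\le(1+\rho)^n\le2$.

Every Newton iterate in the program is a truncation of $U^*$, $V^*$, $Q^{-1}$, or $D_0^{-1}$. Every other array of the forward program is obtained in $O(1)$ steps from these iterates and the quantities just bounded. Therefore all exact forward values have magnitude $n^{O(1)}$.

*7. Roundoff.* Evaluate each step exactly on its stored operands, and round the result to $h$ fractional bits. As long as the errors are at most 1, a forward step turns a maximum error $e$ into at most $n^{O(1)}e+2^{-h}$. There are $O(\log s)$ steps, so all forward errors, including the effect of the input error, are at most $e_f=n^{O(\log s)}2^{-h}$. This is below 1 when $c$ is large enough.

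The reverse steps are linear in the derivatives, with multipliers of magnitude $n^{O(1)}$. The exact derivatives are thus bounded by some $\Gamma=n^{O(\log s)}$. A reverse step turns an error $e$ into at most $n^{O(1)}(e+\Gamma e_f)+2^{-h}$, so the final error is $n^{O(\log s)}2^{-h}$, as required. All numbers, including the rescaled output, have $O(h)$ bits. $\square$

## REFERENCES

[BF88] D. Bailey and H. Ferguson, "A Strassen-Newton Algorithm for High-Speed Parallelizable Matrix Inversion," *Proceedings of Supercomputing '88*, 1988.

[BS83] W. Baur and V. Strassen, "The Complexity of Partial Derivatives," *Theoretical Computer Science*, vol. 22, 1983.

[BC66] A. Ben-Israel and D. Cohen, "On Iterative Computation of Generalized Inverses and Associated Projections," *SIAM Journal on Numerical Analysis*, vol. 3, 1966.

[B84] A. Bojańczyk, "Complexity of Solving Linear Systems in Different Models of Computation," *SIAM Journal on Numerical Analysis*, vol. 21, 1984.

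[Br74] R. Brent, "The Parallel Evaluation of General Arithmetic Expressions," *Journal of the ACM*, vol. 21, 1974.

[Co88] R. Cole, "Parallel Merge Sort," *SIAM Journal on Computing*, vol. 17, 1988.

[C76] L. Csanky, "Fast Parallel Matrix Inversion Algorithms," *SIAM Journal on Computing*, vol. 5, 1976.

[DDH07] J. Demmel, I. Dumitriu, and O. Holtz, "Fast Linear Algebra Is Stable," *Numerische Mathematik*, vol. 108, 2007.

[HPT87] S. Hornick, F. Preparata, and P. Tiwari, "On the Convergence of Newton's Method for Solving Systems of Linear Equations," Report UILU-ENG-87-2262 (ACT-82), University of Illinois, 1987.

[KP91] E. Kaltofen and V. Pan, "Processor Efficient Parallel Solution of Linear Systems over an Abstract Field," *Proceedings of the 3rd ACM SPAA*, 1991.

[K81] D. Knuth, *The Art of Computer Programming*, vol. 2, 2nd ed., Section 4.3.3, Addison-Wesley, 1981.

[P01] V. Pan, *Structured Matrices and Polynomials: Unified Superfast Algorithms*, Birkhäuser, 2001.

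[PP95] V. Pan and F. Preparata, "Work-Preserving Speed-Up of Parallel Matrix Computations," *SIAM Journal on Computing*, vol. 24, 1995.

[PR85] V. Pan and J. Reif, "Efficient Parallel Solution of Linear Systems," *Proceedings of the 17th ACM STOC*, 1985.

[PS91] V. Pan and R. Schreiber, "An Improved Newton Iteration for the Generalized Inverse of a Matrix, with Applications," *SIAM Journal on Scientific and Statistical Computing*, vol. 12, 1991.

[R55] J. Riley, "Solving Systems of Linear Equations with a Positive Definite, Symmetric, but Possibly Ill-Conditioned Matrix," *Mathematical Tables and Other Aids to Computation*, vol. 9, 1955.

[SSS13] P. Sanders, J. Speck, and R. Steffen, "Work-Efficient Matrix Inversion in Polylogarithmic Time," *Proceedings of the 25th ACM SPAA*, 2013.

[Sa26] P. Sao, "Fast Evaluation of Truncated Neumann Series by Low-Product Radix Kernels," arXiv:2602.11843, 2026.

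[Sc33] G. Schulz, "Iterative Berechnung der reziproken Matrix," *Zeitschrift für angewandte Mathematik und Mechanik*, vol. 13, 1933.

[St69] V. Strassen, "Gaussian Elimination Is Not Optimal," *Numerische Mathematik*, vol. 13, 1969.

[T63] A. Thompson, "On Certain Contraction Mappings in a Partially Ordered Vector Space," *Proceedings of the American Mathematical Society*, vol. 14, 1963.

[V26] G. Villard, "On Computing the Determinant over a Ring," arXiv:2611.07786, 2026.
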